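# Implicit Bias of Projected Mirror Descent without Multipliers

Claude

*Autonomous unpublished manuscript*

# Abstract

Mirror descent on a linear model, if it converges to an interpolator, selects the one closest to its initialisation in Bregman divergence. This can fail when the iterates are projected onto a sublevel set of the mirror map. The dissertation *Implicit Bias and Generalisation on Linear Models* describes when it fails, using two systems of Karush-Kuhn-Tucker conditions and an infinite product formed from the multipliers. We give a short proof which replaces all of these by the monotonicity of one real sequence. It uses only directional derivatives and the tangent inequality for convex functions. It needs no Slater condition and gives an exact equivalence.

# Chapter 1. Introduction

## 1.1 Motivation and Literature Review

An overparametrised linear model can fit its data in many ways, and the training algorithm chooses among them. Gunasekar et al. [5, Theorems 1 and 1a] identified this choice for mirror descent without constraints and with affine equality constraints. The limit is the Bregman projection of the initialisation onto the feasible interpolators. Their key observation is that every gradient of the empirical risk lies in the span of the data.

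The dissertation [3] takes up inequality constraints, where the projection step can move the dual iterate in directions outside that span. Its central result [3, Proposition 2.13] concerns the constraint $\Phi(w)\le r$, where $\Phi$ is the mirror map. Assuming that the algorithm converges and that some interpolator satisfies $\Phi(w)<r$ (Slater's condition), it makes two assertions about the initialisation $w_1$ and the limit $W_\infty$.

1. If $\nabla\Phi(w_1)$ lies in the span of the data, then $W_\infty$ is the Bregman projection of $w_1$ onto the feasible interpolators.
2. If it does not, and some projection step moves an iterate, then either $W_\infty$ is not that Bregman projection or $\Phi(W_\infty)=r$.

The proof in [3] is the only earlier one we know of. It applies the Karush-Kuhn-Tucker (KKT) theorem to each projection, solves the resulting recursion and passes to the limit in an infinite product. It then matches this limit against a second KKT system using complementary slackness. No multiplier appears in the conclusion, which suggests the following question.

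**Question.** Can the limit be characterised without constructing multipliers or solving the recursion?

We show that it can. It is enough to know in which direction a projection changes the slope of $\Phi$.

## 1.2 A Note on Organisation and Originality

The dissertation does not label a result as its main theorem. We take this to be Proposition 2.13, the first of its listed contributions and the extension announced in its abstract. **Our complete proof consists of Lemma 2.1 and Theorem 2.2.**

What is new, as far as we know, is the argument by monotone slopes and the removal of Slater's condition. The use of the span of the data comes from [5], as does the sufficiency of condition (b) in Theorem 2.2. The sufficiency of condition (c) is noted, under Slater's condition, in [3, Remark 2.14]. That projections shrink $\nabla\Phi$ appears in multiplier form in [3, (2.17)], and a related monotonicity for Euclidean balls is [3, (B.1)]. Lemma 2.1 is a strict form of the usual first-order condition for a Bregman projection (Bauschke and Borwein [1, Proposition 3.16]), and we prove it directly.

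For completeness, we also give short proofs of Propositions 2.15, 2.18 and 3.15 of [3]. The first is stated there without proof and follows from our argument. For the other two we claim no new ideas, and we credit their sources where they appear. The main proof uses none of the three.

## 1.3 Problem Setup

Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $X_1,\dots,X_n$ and let $Y\in\mathbb R^n$. The set of interpolators and the span of the data are
$$\mathcal G=\{w\in\mathbb R^d:\mathbf Xw=Y\},\qquad \mathcal M=\operatorname{Span}\{X_1,\dots,X_n\}=\operatorname{Ker}(\mathbf X)^\perp .$$
For a differentiable loss $\ell$, the empirical risk is $R(w)=\frac1n\sum_{i=1}^n\ell(\langle w,X_i\rangle,Y_i)$. The chain rule gives
$$\nabla R(w)\in\mathcal M\quad\text{for all } w. \tag{1.1}$$
Section 2.1 uses no other property of the gradients, so it also covers stochastic and mini-batch gradients.

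# Chapter 2. Implicit Bias

## 2.1 Projected Mirror Descent

Let $\mathcal D\subseteq\mathbb R^d$ be open and convex, and let $\Phi:\mathcal D\to\mathbb R$ be strictly convex and continuously differentiable. Every differentiable strictly convex function $h$ on $\mathcal D$ satisfies the tangent inequality
$$h(w)>h(y)+\langle\nabla h(y),w-y\rangle\qquad\text{for } w\ne y. \tag{2.1}$$
Adding (2.1) to the same inequality with $w$ and $y$ exchanged shows that $\nabla\Phi$ is injective. The Bregman divergence
$$D_\Phi(w,x)=\Phi(w)-\Phi(x)-\langle\nabla\Phi(x),w-x\rangle$$
is strictly convex in $w$, with gradient $\nabla\Phi(w)-\nabla\Phi(x)$.

> **Algorithm 1:** Projected Mirror Descent
>
> Given $\mathcal C\subseteq\mathcal D$, $W_1=w_1\in\mathcal D$ and stepsizes $(\eta_t)$, set for $t=1,2,\dots$
> $$\nabla\Phi(\widetilde W_{t+1})=\nabla\Phi(W_t)-\eta_t\nabla R(W_t),\qquad W_{t+1}=\operatorname*{arg\,min}_{w\in\mathcal C}D_\Phi(w,\widetilde W_{t+1}).$$

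The further conditions on $\Phi$ in [3, Definition 2.1] ensure that these iterates exist, and we need nothing else from them. As in [3, Definition 2.8 and (2.3)], the algorithm *converges to* $W_\infty$ if $W_t\to W_\infty\in\mathcal G\cap\mathcal D$. We call step $t$ *active* if $W_{t+1}\neq\widetilde W_{t+1}$.

**Lemma 2.1.** Let $g:\mathcal D\to\mathbb R$ be differentiable, let $x\in\mathcal D$, and suppose that $y\ne x$ minimises $D_\Phi(\cdot,x)$ over $\{w\in\mathcal D:g(w)\le r\}$. Then for every $v\in\mathbb R^d$,
$$\langle\nabla g(y),v\rangle<0\quad\Longrightarrow\quad\langle\nabla\Phi(x),v\rangle<\langle\nabla\Phi(y),v\rangle .$$

*Proof.* The gradient of $D_\Phi(\cdot,x)$ at $y$ is $p=\nabla\Phi(y)-\nabla\Phi(x)\neq0$. If $\langle\nabla g(y),v\rangle<0$, then $y+\varepsilon v$ is feasible for small $\varepsilon>0$, so minimality gives $\langle p,v\rangle\ge0$. The same reasoning applies to $v-\delta p$ for small $\delta>0$. Hence $\langle p,v\rangle\ge\delta\|p\|_2^2>0$. □

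For $g=\Phi$, the lemma says that a slope of $\Phi$ which is negative after an active projection was more negative before it. We apply this backwards in time, starting from the limit.

**Theorem 2.2.** Suppose that Algorithm 1 with $\mathcal C=\{w\in\mathcal D:\Phi(w)\le r\}$ converges to $W_\infty$. Then
$$W_\infty=\operatorname*{arg\,min}_{w\in\mathcal G\cap\mathcal C}D_\Phi(w,w_1) \tag{2.2}$$
if and only if at least one of the following holds:

- (a) $\nabla\Phi(w_1)\in\mathcal M$;
- (b) no step is active;
- (c) $\Phi(W_\infty)=r$.

The first assertion of [3, Proposition 2.13] is the sufficiency of (a), and the second is the "only if" part.

*Proof.* By continuity, $W_\infty\in\mathcal C$. Write $f=D_\Phi(\cdot,w_1)$. For $v\in\operatorname{Ker}(\mathbf X)$, consider the slopes
$$s_t=\langle\nabla\Phi(W_t),v\rangle\longrightarrow s_\infty=\langle\nabla\Phi(W_\infty),v\rangle ,$$
and note that $\langle\nabla f(W_\infty),v\rangle=s_\infty-s_1$.

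By (1.1), $\langle\nabla\Phi(\widetilde W_{t+1}),v\rangle=s_t$. Thus $s_t=s_{t+1}$ at an inactive step. At an active step, $s_{t+1}<0$ implies $s_t<s_{t+1}$, by Lemma 2.1 with $g=\Phi$. If $s_\infty<0$, then $s_t<0$ for all large $t$, so backward induction gives
$$s_\infty<0\quad\Longrightarrow\quad s_1\le s_2\le\dots\le s_\infty,\ \text{ strictly at each active step.} \tag{2.3}$$

*Sufficiency.* Let $w\in\mathcal G\cap\mathcal C$ with $w\ne W_\infty$, and take $v=w-W_\infty\in\operatorname{Ker}(\mathbf X)$. By (2.1),
$$f(w)-f(W_\infty)>s_\infty-s_1,$$
so it is enough to show $s_\infty\ge s_1$.

- Under (a), $s_1=0$, so (2.3) rules out $s_\infty<0$.
- Under (b), the sequence $(s_t)$ is constant.
- Under (c), (2.1) gives $s_\infty<\Phi(w)-\Phi(W_\infty)\le0$, so (2.3) applies.

*Necessity.* Suppose that all three conditions fail. As (a) fails, we can choose $v\in\operatorname{Ker}(\mathbf X)$ with $s_1<0$. Then $s_\infty>s_1$. This is clear if $s_\infty\ge0$, and otherwise it follows from (2.3) because some step is active. Hence $f(W_\infty-\varepsilon v)<f(W_\infty)$ for small $\varepsilon>0$. Since $\Phi(W_\infty)<r$, we also have $W_\infty-\varepsilon v\in\mathcal G\cap\mathcal C$ for small $\varepsilon$. So (2.2) fails. □

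This completes the proof of the main result. Slater's condition is used in [3] to obtain multipliers, which is why we do not need it.

The same argument handles a half-space. Taking $\mathcal D=\mathbb R^d_{>0}$ and $a=(1,\dots,1)^T$ below gives the statement about the $\ell_1$ ball in [3, Proposition 2.15].

**Proposition 2.3.** Let $a\neq0$, and suppose that Algorithm 1 with $\mathcal C=\{w\in\mathcal D:\langle a,w\rangle\le r\}$ converges to $W_\infty$. Then (2.2) holds if and only if $a\in\mathcal M$, or no step is active, or $\langle a,W_\infty\rangle=r$.

*Proof.* Define $f$ and $s_t$ as above and use Lemma 2.1 with $g=\langle a,\cdot\rangle$. If $\langle a,v\rangle<0$, then $(s_t)$ is nondecreasing and increases strictly at each active step. Applying the lemma to $v-\delta a$ and letting $\delta\downarrow0$ shows that $(s_t)$ is also nondecreasing when $\langle a,v\rangle=0$.

For sufficiency, take $v=w-W_\infty\neq 0$ with $w\in\mathcal G\cap\mathcal C$. Either no step is active or $\langle a,v\rangle\le0$, so $f(w)-f(W_\infty)>s_\infty-s_1\ge0$. If all three conditions fail, choose $v\in\operatorname{Ker}(\mathbf X)$ with $\langle a,v\rangle<0$. Then $s_\infty>s_1$, so for small $\varepsilon>0$ the point $W_\infty-\varepsilon v$ lies in $\mathcal G\cap\mathcal C$ and has a smaller value of $f$. □

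## 2.2 Convergence of Gradient Descent

We turn to [3, Proposition 2.18]. The proof below condenses the contraction argument of Oymak and Soltanolkotabi [6, Theorem 4.1] and its localisation in [3, Lemma 2.17] into one induction on an invariant set. Related arguments appear in Yehudai and Shamir [8] and Frei et al. [4].

Let $\psi:\mathbb R\to\mathbb R$ be continuously differentiable with $\psi'>0$, as assumed in [3], and let it act entrywise on vectors. In this section,
$$R(w)=\tfrac1n\|\psi(\mathbf Xw)-Y\|_2^2,\qquad\mathcal G=\{w:\psi(\mathbf Xw)=Y\}\neq\emptyset,\qquad \mathbf X\ne0 .$$
As $\psi$ is injective, $\mathcal G$ is a translate of $\operatorname{Ker}(\mathbf X)$. Let $W^\dagger$ be its closest point to $w_1$. Then $w_1$ belongs to the compact convex set
$$\mathcal K=\{w\in W^\dagger+\mathcal M:\|w-W^\dagger\|_2\le\|w_1-W^\dagger\|_2\}.$$
Let $0<\gamma\le\Gamma$ be the minimum and maximum of $\psi'(\langle X_i,w\rangle)$ over $w\in\mathcal K$ and $1\le i\le n$. Let $\lambda$ be the smallest positive eigenvalue of $\mathbf X^T\mathbf X$.

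**Proposition 2.4.** If $0<\eta\le n/(2\Gamma^2\|\mathbf X\|_2^2)$, then the iterates $W_{t+1}=W_t-\eta\nabla R(W_t)$ started at $w_1$ satisfy
$$\|W_{t+1}-W^\dagger\|_2\le q^t\|w_1-W^\dagger\|_2,\qquad q=1-2\eta\gamma^2\lambda/n\in[0,1).$$

*Proof.* Suppose that $W_t\in\mathcal K$. We have
$$\nabla R(W_t)=\tfrac2n\mathbf X^T\operatorname{diag}(\psi'(\mathbf XW_t))\big(\psi(\mathbf XW_t)-\psi(\mathbf XW^\dagger)\big).$$
The mean value theorem, applied to each entry along the segment $[W^\dagger,W_t]\subseteq\mathcal K$, gives
$$W_{t+1}-W^\dagger=\big(I-\tfrac{2\eta}n\mathbf X^T\mathbf A_t\mathbf X\big)(W_t-W^\dagger),$$
where $\mathbf A_t$ is diagonal with entries in $[\gamma^2,\Gamma^2]$. The symmetric matrix $\mathbf X^T\mathbf A_t\mathbf X$ preserves $\mathcal M$, and its eigenvalues there lie in $[\gamma^2\lambda,\Gamma^2\|\mathbf X\|_2^2]$. So the matrix in brackets preserves $\mathcal M$ and has eigenvalues in $[0,q]$ there. Hence $\|W_{t+1}-W^\dagger\|_2\le q\|W_t-W^\dagger\|_2$ and $W_{t+1}\in\mathcal K$. The result follows by induction. □

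# Chapter 3. Generalisation

## 3.1 A Mirror Descent Interpolator

In [3, Proposition 3.15], the variance limit rests on the Marčenko-Pastur and Bai-Yin theorems, and the proof of the bias limit is omitted. Both limits follow from an elementary argument due to Belkin, Hsu and Xu [2, Appendix A], which we reproduce in this setting.

Let the $X_i$ be independent $\mathcal N(0,\mathbf c)$ vectors with $\mathbf c$ positive definite, and let $d>n$. Let $Y=\mathbf Xw^*+\xi$, where $w^*\ne0$ is deterministic and $\xi\sim\mathcal N(0,\sigma^2I_n)$ is independent of $\mathbf X$. The matrix $\mathbf Z=\mathbf X\mathbf c^{-1/2}$ has independent standard Gaussian entries and almost surely has rank $n$. Put $\mathbf Z^\dagger=\mathbf Z^T(\mathbf Z\mathbf Z^T)^{-1}$. The mirror descent interpolator and the best interpolator of [3] are
$$W_{\mathbf c}=\mathbf c^{-1/2}\mathbf Z^\dagger Y,\qquad W_b=w^*+\mathbf c^{-1/2}\mathbf Z^\dagger\xi,$$
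and the expected excess risk is $\mathcal R(w)=\mathbb E_\xi\|\mathbf c^{1/2}(w-w^*)\|_2^2$.

Let $u=\mathbf c^{1/2}w^*$, and let $\mathbf P=I-\mathbf Z^\dagger\mathbf Z$ be the projection onto $\operatorname{Ker}(\mathbf Z)$. Then $\mathbf c^{1/2}(W_{\mathbf c}-w^*)=\mathbf Z^\dagger\xi-\mathbf Pu$. Therefore $\mathcal R(W_{\mathbf c})=B_{\mathbf c}+V_{\mathbf c}$, where
$$B_{\mathbf c}=\|\mathbf Pu\|_2^2,\qquad V_{\mathbf c}=\mathcal R(W_b)=\sigma^2\|\mathbf Z^\dagger\|_F^2 .$$

**Proposition 3.1.** If $n\to\infty$ and $d/n\to\gamma\in(1,\infty)$, then almost surely
$$V_{\mathbf c}\longrightarrow\frac{\sigma^2}{\gamma-1},\qquad\frac{B_{\mathbf c}}{\mathcal R(0)}\longrightarrow1-\frac1\gamma .$$

The statement in [3] has "$d/n\to\infty$", which we read as a misprint for $d/n\to\gamma$.

*Proof.* Let $H_i$ be the component of the $i$th row of $\mathbf Z$ orthogonal to the other rows. Conditioning on those rows shows that $\|H_i\|_2^2\sim\chi^2_{d-n+1}$. The vector $H_i/\|H_i\|_2^2$ lies in the row space, and $\mathbf Z$ maps it to the $i$th standard basis vector. It is therefore the $i$th column of $\mathbf Z^\dagger$, and
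$$V_{\mathbf c}=\sigma^2\sum_{i=1}^n\|H_i\|_2^{-2}.$$
By rotation invariance, the law of $B_{\mathbf c}/\mathcal R(0)=\|\mathbf Pu\|_2^2/\|u\|_2^2$ is the same for all $u\ne0$. So it is unchanged if $u$ is replaced by an independent standard Gaussian vector. The numerator is then $\chi^2_{d-n}$ and the denominator is $\chi^2_d$.

For $Q\sim\chi^2_k$ and $\varepsilon\in(0,1)$, we have $\mathbb P(|Q/k-1|\ge\varepsilon)\le2e^{-k\varepsilon^2/8}$ (Wainwright [7, Example 2.11]). By a union bound, with probability at least $1-2(n+2)e^{-(d-n)\varepsilon^2/8}$, the quantities $V_{\mathbf c}$ and $B_{\mathbf c}/\mathcal R(0)$ are within a factor $\frac{1+\varepsilon}{1-\varepsilon}$ of $\frac{\sigma^2n}{d-n+1}$ and $\frac{d-n}d$, respectively. The failure probabilities are summable in $n$. The Borel-Cantelli lemma, applied for $\varepsilon=\frac12,\frac13,\dots$, gives both limits. □

# Chapter 4. Conclusion

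The implicit bias theorem of [3] follows from two facts about the slope of $\Phi$ in a direction orthogonal to the data. A gradient step leaves the slope unchanged, and a slope which is negative after an active projection was more negative before it. These facts determine exactly when the limit is the closest feasible interpolator, both for sublevel sets of $\Phi$ and, with the evident change, for half-spaces. As in [3], convergence of projected mirror descent is a hypothesis, and we make no claim about general convex constraint sets.
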